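\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}_n}
\newcommand{\cE}{\mathcal{E}_n}
\newcommand{\cG}{\mathcal{G}_n}
\newcommand{\cH}{\mathcal{H}_n}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The exact rate of normal approximation for maximum likelihood estimators based on block maxima}
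\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Block Maxima (BM) method fits a Generalized Extreme Value (GEV) distribution to the maxima of $k$ blocks of observations. Dombry and Ferreira proved that the maximum likelihood estimator (MLE) is asymptotically normal under a second order condition when the extreme value index $\gamma_0$ exceeds $-1/2$. Under the same hypotheses, we obtain the next term in the distribution of the MLE, uniformly over convex sets. The error of the normal approximation is of order $k^{-1/2}$ if $\gamma_0>-1/3$, of order $k^{-1/2}\log k$ if $\gamma_0=-1/3$, and of order $k^{1+1/(2\gamma_0)}$ if $\gamma_0<-1/3$. These orders are exact for every underlying distribution, and no choice of mean and covariance improves them. Below $-1/3$ the correction term is explicit and is not an Edgeworth polynomial. The proof computes the density of a randomly perturbed MLE by Laplace inversion, and does not require the observations to have a density.
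\end{abstract}

\noindent{\bf Key words}: Berry--Esseen bound, block maxima method, Edgeworth expansion, extreme value index, maximum likelihood estimator, parameter dependent support.

\section{Introduction}

In the BM method, a sample is cut into $k$ blocks of length $m$ and a GEV distribution is fitted to the block maxima, usually by maximum likelihood. Confidence statements then rest on a normal approximation to the law of the estimator. The number of blocks is often moderate, so it matters how accurate this approximation is.

The limit theory is well developed. For exact GEV samples with index $\gamma_0>-1/2$, asymptotic normality was studied by Smith \cite{S85} and by B\"ucher and Segers \cite{BS17}, and uniqueness of the MLE by Zhang and Shaby \cite{ZS}. For maxima from a distribution in the domain of attraction, Dombry \cite{D15} proved consistency. Dombry and Ferreira \cite{DF19} proved asymptotic normality, with an explicit bias, under a second order condition. Carl, Padoan and Rizzelli \cite{CPR25} extended that theorem to time series and to the global maximizer of the likelihood. These are statements of weak convergence. To our knowledge, no rate for the normal approximation has been obtained, even for exact GEV samples.

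Rates are known for the Hill estimator, which is explicit (Cheng and Pan \cite{CP98}, Haeusler and Segers \cite{HS07}). They are also known for the MLE in regular models (Pfanzagl \cite{P73}, Bhattacharya and Ghosh \cite{BG78}, Shao and Zhang \cite{SZ22}). The latter results need a log-likelihood that is smooth on a fixed neighbourhood of the true parameter. This fails in the GEV model for every $\gamma_0$, because the support moves with the parameter.

We keep the hypotheses of Dombry and Ferreira and replace their limit theorem by a two-term expansion. The expansion gives the exact order of the error, which changes at $\gamma_0=-1/3$. Above this value the order is the classical $k^{-1/2}$. Below it, the leading error comes from a single block maximum falling within $O(k^{-1/2})$ of the right endpoint, in normalized units. The order is then $k^{-1/4}$ for $\gamma_0=-0.4$ and $k^{-1/9}$ for $\gamma_0=-0.45$. We also show that the asymptotic mean square error used in \cite{DF19} is the limit of the true one, and we find the number of blocks for which the normal approximation is most accurate.

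Bounding the remainder in the linearized score equation would not give these rates. When $\gamma_0<-1/4$, the observed information has infinite variance, and its fluctuations are larger than the error we wish to identify. We use instead a formula for the density of a root of an estimating equation, an idea due to Skovgaard \cite{Sk90}; see also Almudevar, Field and Robinson \cite{AFR00}. The heaviest entry of the observed information enters this formula linearly, so its fluctuations average out. A small Gaussian perturbation of the score equation removes the need for a density, and an exponential tilt controls the singularity of the score at the endpoint. A precedent for exact rates without third moments is the work of Hall and Wang \cite{HW04} on Student's statistic.

Section 2 gives the conditions and the main results. Section 3 compares two criteria for choosing the number of blocks. The proofs are in Section 4. Appendix A shows that the correction term cannot be absorbed into a Gaussian law, and Appendix B contains the bounds on the likelihood that the proofs require.

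\section{Second order behaviour of the MLE}

\subsection{Framework and notations}

Let $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$. For $\theta=(\gamma,\mu,\sigma)$, the GEV log-density is
\[
\ell(\theta,x)=-\log\sigma-\Big(1+\frac1\gamma\Big)\log\Big(1+\gamma\frac{x-\mu}\sigma\Big)-\Big(1+\gamma\frac{x-\mu}\sigma\Big)^{-1/\gamma}
\]
if $1+\gamma(x-\mu)/\sigma>0$, and $-\infty$ otherwise. Formulas are extended to $\gamma=0$ by continuity. Let $X_1,X_2,\dots$ be i.i.d.\ with distribution function $F$, and put
\[
M_{i,m}=\max_{(i-1)m<j\le im}X_j,\qquad L_{k,m}(\theta)=\sum_{i=1}^k\ell(\theta,M_{i,m}),\qquad V=(-1/\log F)^{\leftarrow}.
\]
The conditions are those of \cite{DF19}.
\begin{itemize}
\item Second order condition: there are $\gamma_0>-1/2$, $\rho\le0$, a positive function $a$ and a function $A$ of constant sign tending to $0$ such that, for $x>0$,
\begin{equation}\label{eq:second}
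\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{V(tx)-V(t)}{a(t)}-\frac{x^{\gamma_0}-1}{\gamma_0}\Big)=H(x):=\int_1^xs^{\gamma_0-1}\int_1^su^{\rho-1}\,du\,ds.
\end{equation}
\item Number and length of the blocks: as $n\to\infty$,
\begin{equation}\label{eq:growth}
k=k_n\to\infty,\qquad m=m_n\to\infty,\qquad \sqrt k\,A(m)\to\lambda\in\bbR.
\end{equation}
\end{itemize}
We set $a_m=a(m)$ and $b_m=V(m)$. The results and their proofs also cover an exact GEV distribution $F$, with $a(t)=tV'(t)$, $A=0$, $\lambda=0$ and any $m\ge1$.

Fix a compact interval $\Gamma\subset(-1,\infty)$ with $\gamma_0$ in its interior. The MLE $\widehat\theta_n=(\widehat\gamma_n,\widehat\mu_n,\widehat\sigma_n)$ is the maximizer of $L_{k,m}$ over $\Theta=\Gamma\times\bbR\times(0,\infty)$ if there is exactly one, and an arbitrary point of $\Theta$ otherwise. We study
\[
Z_n=\sqrt k\Big(\widehat\gamma_n-\gamma_0,\ \frac{\widehat\mu_n-b_m}{a_m},\ \frac{\widehat\sigma_n}{a_m}-1\Big)^T .
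\]
The quantiles of order $e^{-z}$ of a normalized block maximum and of $G_{\gamma_0}$ are
\[
T_m(z)=\frac{V(m/z)-b_m}{a_m},\qquad T(z)=\frac{z^{-\gamma_0}-1}{\gamma_0}.
\]
Let $\theta_0=(\gamma_0,0,1)$ and let $I$ be the Fisher information at $\theta_0$. Under $G_{\gamma_0}$ the score is centred, and the positive definite matrix $I$ equals both its covariance and minus the expected Hessian \cite{BS17,DF19}. The limit found by Dombry and Ferreira is
\begin{equation}\label{eq:DF}
\cN(\lambda I^{-1}b,I^{-1}),\qquad b=\int_0^\infty\frac{\partial^2\ell}{\partial x\,\partial\theta}(\theta_0,T(z))\,H(1/z)\,e^{-z}dz.
\end{equation}
The convergences in \eqref{eq:second} and \eqref{eq:growth} may be arbitrarily slow. We therefore centre with a finite sample version of $\lambda b$,
\[
B_n=\sqrt k\int_{k^{-3}}^{3\log k}\frac{\partial^2\ell}{\partial x\,\partial\theta}(\theta_0,T(z))\,\{T_m(z)-T(z)\}\,e^{-z}dz.
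\]
We check in Section \ref{sec:prelim} that
\begin{equation}\label{eq:Bn}
B_n=\sqrt k\,A(m)\,(b+o(1))\longrightarrow\lambda b.
\end{equation}
For a random vector $Z$ and a law $\mathcal Q$, let $\dist(Z,\mathcal Q)=\sup_S|\bbP(Z\in S)-\mathcal Q(S)|$, where $S$ runs over convex Borel sets. We write $\varphi$ for the density of $\cN(0,I^{-1})$, and $\phi,\Phi$ for the standard normal density and distribution function.

\subsection{Main results}

We begin with a quantitative statement of existence and uniqueness.

\begin{proposition}\label{prop:exist}
Assume \eqref{eq:second} and \eqref{eq:growth}. There is a constant $C$ such that, with probability $1-O(k^{-2})$, the function $L_{k,m}$ has a unique maximizer over $\Theta$, this maximizer solves the score equations, and $\|Z_n\|\le C\log^2k$.
\end{proposition}

Define the rate
\[
r_k=\begin{cases}k^{-1/2},&\gamma_0>-1/3,\\ k^{-1/2}\log k,&\gamma_0=-1/3,\\ k^{1+1/(2\gamma_0)},&-1/2<\gamma_0<-1/3.\end{cases}
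\]
When $\gamma_0<0$, put $\nu=-1/\gamma_0>2$, $p=\nu-1$, and
\[
g=(\nu^2,1,\nu)^T,\qquad \omega=(g^TI^{-1}g)^{1/2},\qquad x_0=\frac\lambda\omega\Big(g^TI^{-1}b+\frac\nu{\gamma_0+\rho}\Big).
\]
The vector $g$ is the gradient at $\theta_0$ of the right endpoint $\mu-\sigma/\gamma$. Thus $\omega$ is the asymptotic standard deviation of the fitted endpoint, and $x_0$ is its standardized asymptotic bias.

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:second} and \eqref{eq:growth}. There is a continuous function $\Pi$ on $\bbR^3$, depending only on $(\gamma_0,\rho,\lambda)$, such that $\Pi\varphi$ is integrable and, uniformly over convex Borel sets $S$,
\begin{equation}\label{eq:exp}
\bbP\big(Z_n-I^{-1}B_n\in S\big)=\int_S\{1+r_k\Pi(y)\}\,\varphi(y)\,dy+o(r_k).
\end{equation}
\begin{enumerate}
\item[(a)] If $\gamma_0>-1/3$, then $\Pi$ is the polynomial \eqref{eq:Pia}, which has degree exactly three.
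\item[(b)] If $\gamma_0=-1/3$, then $\Pi(y)=(\omega/3)^3(3x_0^2x-x^3)$, where $x=g^Ty/\omega$.
\item[(c)] If $\gamma_0<-1/3$, then $\Pi(y)=(\omega/\nu)^\nu\,\Psi'(x)/\phi(x)$, where $x=g^Ty/\omega$ and
\begin{multline}\label{eq:Psi}
\Psi(x)=\int_0^\infty\Big\{\Phi\Big(x-\frac p{(u+x+x_0)_+}\Big)-\Phi(x)\\+\Big(\frac pu-\frac{p(x+x_0)}{u^2}+\frac{p^2x}{2u^2}\Big)\phi(x)\Big\}\,\nu u^{\nu-1}du.
\end{multline}
The first term in the braces is $0$ when $u+x+x_0\le0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Formula \eqref{eq:Psi} has a simple reading. With probability of order $k^{1-\nu/2}=r_k$, one block maximum lies a bounded number $u$ of standard errors below the true endpoint. A fitted endpoint with standardized value $x$ exceeds that maximum by $u+x+x_0$ standard errors. If this number is negative, the likelihood vanishes. If it is positive, the observation shifts the standardized score by $p/(u+x+x_0)$. The other terms in \eqref{eq:Psi} subtract what the Gaussian limit already accounts for.
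\end{remark}

The expansion gives a Berry--Esseen bound together with a matching lower bound. By \eqref{eq:Bn}, part (a) below contains the convergence of $Z_n$ to the law \eqref{eq:DF}.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:second} and \eqref{eq:growth}. There are $c,C>0$ such that, for all large $n$:
\begin{enumerate}
\item[(a)] $\dist\big(Z_n,\cN(I^{-1}B_n,I^{-1})\big)\le Cr_k$;
\item[(b)] $\dist(Z_n,\mathcal Q)\ge cr_k$ for every Gaussian law $\mathcal Q$ on $\bbR^3$;
\item[(c)] if $\gamma_0\le-1/3$, then $\dist\big(\sqrt k(\widehat\gamma_n-\gamma_0),\mathcal Q\big)\ge cr_k$ for every Gaussian law $\mathcal Q$ on $\bbR$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) shows that the slow rates affect the estimator of the extreme value index itself. For $\gamma_0>-1/3$, the upper bound applies to each coordinate, but we claim the lower bound only for the vector.
\end{remark}

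\section{Theoretical comparisons: normal approximation vs mean square error}

\subsubsection*{(i) Distance to the limit law}
The speed of convergence to the law \eqref{eq:DF} is determined by $r_k$ and by the deterministic vector $B_n$.

\begin{corollary}\label{cor:limit}
Under \eqref{eq:second} and \eqref{eq:growth},
\[
\dist\big(Z_n,\cN(\lambda I^{-1}b,I^{-1})\big)\asymp r_k+\|B_n-\lambda b\|.
\]
If $\lambda=0$, then $\dist(Z_n,\cN(0,I^{-1}))\asymp r_k+\sqrt k\,|A(m)|$.
\end{corollary}

\subsubsection*{(ii) Mean square error}
The comparison of estimators in \cite{DF19} uses the second moment of the limit law. Weak convergence does not imply that this is the limit of the actual second moment. The next result shows that it is.

\begin{corollary}\label{cor:mse}
Under \eqref{eq:second} and \eqref{eq:growth},
\[
k\,\bbE(\widehat\gamma_n-\gamma_0)^2=(I^{-1})_{11}+(I^{-1}B_n)_1^2+O(r_k).
\]
\end{corollary}

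\subsubsection*{(iii) Optimal number of blocks}
Suppose that $km\sim n$, that $|A(m)|\asymp m^\rho$ with $\rho<0$, and that $\gamma_0\ne-1/3$. Write $r_k=k^{-\kappa}$. Variance and squared bias are balanced when $k\asymp n^{-2\rho/(1-2\rho)}$. By Corollary \ref{cor:limit}, the centred normal approximation is most accurate for the smaller choice
\[
k\asymp n^{-2\rho/(1+2\kappa-2\rho)},\qquad\text{with error of order } n^{2\rho\kappa/(1+2\kappa-2\rho)}.
\]
For example, let $\rho=-1$, so that the first criterion gives $k\asymp n^{2/3}$. The second gives $k\asymp n^{1/2}$ and error $n^{-1/4}$ if $\gamma_0>-1/3$. It gives $k\asymp n^{4/7}$ and error $n^{-1/7}$ if $\gamma_0=-0.4$.

\section{Main proofs}

Throughout, $\eps=k^{-1/2}$ and $n$ is large. The constants $c,C>0$ may change from line to line and do not depend on $n,z,h,\xi$. The symbol $\cL(z)$ denotes a function $C(1+z+|\log z|)^C$. A quantity is \emph{negligible} if it is smaller than every power of $1/k$. The canonical basis of $\bbR^3$ is $e_1,e_2,e_3$.

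\subsection{Quantile representation and change of parameter}\label{sec:prelim}

We may assume that the normalized block maxima are $Y_i=T_m(E_i)$, where $E,E_1,E_2,\dots$ are independent standard exponential variables. Let
\[
\cZ=[k^{-3},3\log k],\qquad \cE=\{E_1,\dots,E_k\in\cZ\},\qquad\text{so that }\bbP(\cE^c)\le2k^{-2}.
\]

\begin{lemma}\label{lem:drees}
For every $\delta>0$, uniformly for $0<z\le3\log k$,
\[
T_m(z)-T(z)=A(m)\big\{H(1/z)+o(1)(1+z^{-\gamma_0-\delta}+z^C)\big\}.
\]
\end{lemma}

\begin{proof}
We use Drees' inequality (\cite[Theorem B.3.10]{dHF06}, \cite[Lemma 4.2]{FdH15}). It provides functions $a_0,A_0$ such that $A_0/A$ has a finite nonzero limit, $(a_0/a-1)/A$ has a finite limit, and the following holds. With $a_0,A_0$ in place of $a,A$, the quotient in \eqref{eq:second} differs from its limit by $o(1)x^{\gamma_0+\rho}\max(x^\delta,x^{-\delta})$ as $\min(t,tx)\to\infty$.

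Since $|A|$ is regularly varying, \eqref{eq:growth} gives $k\le m^C$. Hence $m/\log k\to\infty$, and the inequality applies with $t=m$ and $x=1/z$. Multiplying by $a_0(m)/a(m)$ gives the claim, the limit being identified by \eqref{eq:second}.
\end{proof}

Fix $0<\delta\le1/20$, with $\delta<-\gamma_0$ if $\gamma_0<0$. The function $D_n=\sqrt k\,(T_m-T)$ satisfies
\begin{equation}\label{eq:Dn}
|D_n(z)|\le C(1+z^{-\gamma_0-\delta}+z^C)\ \text{ on }\cZ,\qquad D_n(z)\to\lambda H(1/z).
\end{equation}
If $\gamma_0<0$, the convergence is uniform on $(0,1]$, and $H(\infty)=1/\{\gamma_0(\gamma_0+\rho)\}$.

Near $\theta_0$ we use the parameter $\eta=(\tau,\alpha,\beta)$ given by
\[
\tau=\frac\gamma{\sigma-\gamma\mu},\qquad\alpha=\frac1{\sigma-\gamma\mu},\qquad\beta=-\frac1\gamma\log\Big(1-\frac{\gamma\mu}\sigma\Big).
\]
Then $\theta_0$ corresponds to $\eta_0=(\gamma_0,1,0)$, and
\begin{equation}\label{eq:map}
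\eta(\theta_0+y)=\eta_0+\Lambda y+Q(y)+O(\|y\|^3),\qquad
\Lambda=\begin{pmatrix}1&\gamma_0^2&-\gamma_0\\0&\gamma_0&-1\\0&1&0\end{pmatrix},
\end{equation}
with $Q$ quadratic. The matrix $\Lambda$ is invertible, so the change of parameter is a local diffeomorphism. The log-density becomes
\begin{equation}\label{eq:l}
l(\eta,x)=\log\alpha+\beta-(\alpha+\tau)u-e^{\beta-\alpha u},\qquad u=\int_0^x\frac{dt}{1+\tau t},
\end{equation}
if $w:=1+\tau x>0$, and $-\infty$ otherwise. The support condition is now linear in the parameter. Dots denote derivatives in $\eta$. The information matrix $J$ and the bias vectors $\widetilde B_n,\widetilde b$ in the new parameter satisfy
\[
I=\Lambda^TJ\Lambda,\qquad B_n=\Lambda^T\widetilde B_n,\qquad b=\Lambda^T\widetilde b.
\]

Let $N$ be a small closed ball around $\eta_0$ whose image $\theta(N)$ lies in the interior of $\Theta$. We require $\alpha\ge1/2$ and $\alpha+\tau\ge1/4$ on $N$, so that $l\le C$ there. If $\gamma_0<0$, we also require $\tau<0$ and $-\alpha/\tau>2$ on $N$.

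Call $z\in\cZ$ \emph{singular} if $\gamma_0<0$ and $z<1$, and \emph{regular} otherwise. Lemmas \ref{lem:reg} and \ref{lem:sing} bound the derivatives of $l$ in these two cases. In particular, $\|\partial_x\dot l(\eta_0,T(z))\|$ is at most $Cz^{2\gamma_0}$ for singular $z$ and at most $z^{\gamma_0}\cL(z)$ for regular $z$. Thus \eqref{eq:Bn} follows from Lemma \ref{lem:drees} by dominated convergence.

Finally, let
\[
H_n=\{h\in\bbR^3:\|h\|<\log^2k\},\qquad \widetilde L(h)=\sum_{i=1}^kl(\eta_0+\eps h,Y_i).
\]
The random set $\cH=\{h\in H_n:\widetilde L(h)>-\infty\}$ is open and convex. On it we define the score $W=\nabla\widetilde L$ and the observed information $\cJ=-\nabla^2\widetilde L$.

\subsection{The Laplace transform of the score}

For $h\in H_n$, $z\in\cZ$ and $0\le t\le\eps$, let $w(t)$, $s(t)$ and $j(t)$ be the values of $w$, $\dot l$ and $-\ddot l$ at
\[
(\eta,x)=\big(\eta_0+th,\ T(z)+tD_n(z)\big).
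\]
At $t=0$ these refer to the limit model. At $t=\eps$ they refer to the observation $T_m(z)$ and the local parameter $h$. For $\xi\in\mathbb C^3$, put $f(t)=\exp\{t\,\xi^Ts(t)\}$, with the convention that $f$ and $jf$ vanish where $w(t)\le0$. Define
\[
\chi_1(h,\xi)=\int_{\cZ}f(\eps)\,e^{-z}dz,\qquad\chi_2(h,\xi)=\int_{\cZ}j(\eps)f(\eps)\,e^{-z}dz.
\]

For singular $z$ we have $w(0)=z^{1/\nu}$, $T(z)=\nu(1-w(0))$ and
\[
w'(t)=h_1T(z)+\gamma_0D_n(z)+2th_1D_n(z).
\]
Since $D_n$ is bounded on $(0,1]$, it follows that $|w'|+|w''|\le C(1+\|h\|)$. For fixed $h$,
\begin{equation}\label{eq:Delta}
w'(t)\longrightarrow\Delta:=\nu h_1+\frac\lambda{\gamma_0+\rho}\qquad\text{as }n\to\infty\text{ and }z\to0,
\end{equation}
uniformly in $t$. There is also a constant $h_*>0$ such that $w'\ge1$ whenever $h_1\ge h_*$ and $w(0)\le1/2$. Hence
\begin{equation}\label{eq:hstar}
h_1\ge h_*\quad\Longrightarrow\quad w(\eps)\ge\min\{w(0)+\eps,1/4\}\quad\text{for all singular }z.
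\end{equation}
If $\gamma_0\ge0$, put $h_*=0$. Let $c_*$ be half the ratio of the smallest to the largest eigenvalue of $J$. Call $(h,\xi)$ \emph{admissible} if
\[
h\in H_n,\qquad\|\mathrm{Re}\,\xi\|\le2,\qquad\text{and either }h_1\ge h_*\text{ or }\mathrm{Re}\,\xi_1\le-c_*.
\]

\begin{proposition}\label{prop:laplace}
Let $(h,\xi)$ be admissible. Put $P=1+\|h\|+\|\xi\|$ and $q_n=\xi^T(\widetilde B_n-Jh)+\frac12\xi^TJ\xi$. Then
\begin{equation}\label{eq:laplace}
k(\chi_1-1)=q_n+r_kU_{1,n},\qquad\chi_2=J+r_kU_{2,n},\qquad|U_{1,n}|+\|U_{2,n}\|\le CP^3.
\end{equation}
Every minor $\mathfrak m$ of $j(\eps)$, of order $1$, $2$ or $3$, satisfies
\begin{equation}\label{eq:minor}
\int_{\cZ}|\mathfrak m f(\eps)|\,e^{-z}dz\le CP^2.
\end{equation}
For fixed $(h,\xi)$, the terms $U_{1,n},U_{2,n}$ converge to the following limits $U_1,U_2$.
\begin{enumerate}
\item[(a)] If $\gamma_0>-1/3$,
\[
U_1=\frac16\int_0^\infty f'''(0)e^{-z}dz,\qquad U_2=\int_0^\infty(jf)'(0)e^{-z}dz,
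\]
where $D_n(z)$ is replaced by $\lambda H(1/z)$. These are polynomials in $(h,\xi)$ of degrees at most $3$ and $1$.
\item[(b)] If $\gamma_0=-1/3$,
\[
U_1=9\Delta^2\xi_1-54\Delta\xi_1^2+54\xi_1^3,\qquad U_2=54(3\xi_1-\Delta)e_1e_1^T.
\]
\item[(c)] If $\gamma_0<-1/3$, then with $f_\infty(v)=\exp\{\nu p\xi_1/(v+\Delta)\}1_{\{v+\Delta>0\}}$,
\begin{align*}
U_1&=\int_0^\infty\Big\{f_\infty(v)-1-\frac{\nu p\xi_1}v+\frac{\nu p\Delta\xi_1}{v^2}-\frac{(\nu p\xi_1)^2}{2v^2}\Big\}\nu v^{\nu-1}dv,\\
U_2&=\nu^2p\,e_1e_1^T\int_0^\infty\Big\{\frac{f_\infty(v)}{(v+\Delta)^2}-\frac1{v^2}\Big\}\nu v^{\nu-1}dv.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Introduce the remainders
\[
R_1=f(\eps)-1-\eps f'(0)-\tfrac12\eps^2f''(0),\qquad R_2=\eps^2\{j(\eps)f(\eps)-j(0)\}.
\]
Here
\[
f'(0)=\xi^Ts(0),\qquad\tfrac12f''(0)=\xi^T\{D_n\,\partial_x\dot l(\eta_0,T)-j(0)h\}+\tfrac12\{\xi^Ts(0)\}^2.
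\]
The integrals of $s(0)$, $s(0)s(0)^T$ and $j(0)$ against $e^{-z}dz$ on $(0,\infty)$ are $0$, $J$ and $J$.

The complement of $\cZ$ has mass at most $2k^{-3}$. By the Cauchy--Schwarz inequality, it contributes $O(k^{-3/2})$ to the first integral. It contributes $O(k^{-2}+k^{-3(1+2\gamma_0)})=o(r_k)$ to the other two. The identities in \eqref{eq:laplace} therefore hold with
\begin{equation}\label{eq:UR}
r_kU_{i,n}=k\int_{\cZ}R_i\,e^{-z}dz+o(r_k)P^2,\qquad i=1,2.
\end{equation}

\emph{Regular $z$.} Lemma \ref{lem:reg} bounds $\|s^{(i)}(t)\|$ for $i\le3$, and $\|j^{(i)}(t)\|$ for $i\le1$, by $(1+\|h\|)^iz^{-i\delta}\cL(z)$. On $\cZ$, both $\eps\cL(z)$ and $\eps(1+\|h\|)z^{-\delta}$ are bounded. Hence $|f(t)|\le C$, and Taylor's formula gives
\begin{equation}\label{eq:Rreg}
|R_1|+\|R_2\|\le\eps^3P^3z^{-3\delta}\cL(z).
\end{equation}

\emph{Singular $z$.} Write $w_0=w(0)$ and $v=w_0/\eps$. We claim that
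\begin{equation}\label{eq:Rsing}
|R_1|+\|R_2\|\le CP^3\min(v^{-2},v^{-3}),\qquad w(\eps)^{-2}|f(\eps)|\le CP^2w_0^{-2}.
\end{equation}
Suppose first that $v\ge C_1(1+\|h\|)$, where $C_1$ is a large constant. Then $w(t)\ge w_0/2$ on $[0,\eps]$, and Lemma \ref{lem:sing} gives
\begin{equation}\label{eq:sder}
\|s^{(i)}(t)\|\le C(1+\|h\|)^iw_0^{-1-i},\qquad\|j^{(i)}(t)\|\le C(1+\|h\|)^iw_0^{-2-i}.
\end{equation}
So $|f|\le C$, and the $i$-th derivative of $t\,\xi^Ts(t)$ is at most $C(P/w_0)^i$ in modulus for $i=1,2,3$. Therefore $|f'''|+\|(jf)'\|\le CP^3w_0^{-3}$, which proves \eqref{eq:Rsing} in this range.

Suppose now that $v<C_1(1+\|h\|)$. If $0<w(\eps)<\eps$, then \eqref{eq:hstar} and admissibility force $\mathrm{Re}\,\xi_1\le-c_*$. Lemma \ref{lem:sing} then gives $|f(\eps)|\le Ce^{-c\eps/w(\eps)}$. If $w(\eps)\ge\eps$, it gives $|f(\eps)|\le C$. In all cases,
\[
|f(\eps)|\le C,\qquad\eps^2w(\eps)^{-2}|f(\eps)|\le C.
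\]
The bounds \eqref{eq:sder} still hold at $t=0$. Thus $|R_1|+\|R_2\|\le C(1+P^2v^{-2})$, and \eqref{eq:Rsing} follows because $v\le C_1P$.

The minors of $j(\eps)$ are bounded by $\cL(z)$ for regular $z$ and by $Cw(\eps)^{-2}$ for singular $z$. Since $w_0^{-2}=z^{2\gamma_0}$ is integrable on $(0,1)$, this proves \eqref{eq:minor}. The substitution $z=(\eps v)^\nu$ gives $k\,dz=\eps^{\nu-2}\nu v^{\nu-1}dv$, and
\[
\eps^{\nu-2}\int_0^{1/\eps}\min(v^{-2},v^{-3})\,\nu v^{\nu-1}dv\asymp r_k.
\]
Together with \eqref{eq:UR}--\eqref{eq:Rsing}, this proves the bound in \eqref{eq:laplace}.

\emph{Limits.} In case (a), $\eps^{-3}R_1$ and $\eps^{-3}R_2$ converge for fixed $z$ to the stated integrands. They are dominated by \eqref{eq:Rreg} and \eqref{eq:Rsing}, because $z^{3\gamma_0}$ is integrable at $0$.

In cases (b) and (c), the regular $z$ contribute $O(\eps)=o(r_k)$ to \eqref{eq:UR}. In case (c), fix $v\ne-\Delta$. Then $z=(\eps v)^\nu$ lies in $\cZ$ eventually and tends to $0$, and $w(\eps)/\eps\to v+\Delta$ by \eqref{eq:Delta}. Lemma \ref{lem:sing} gives
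\[
\eps s(0)\to\frac{\nu p}ve_1,\qquad\eps^2s'(0)\to-\frac{\nu p\Delta}{v^2}e_1,\qquad\eps^2j(0)\to\frac{\nu^2p}{v^2}e_1e_1^T.
\]
If $v+\Delta>0$, the first and third limits hold at $t=\eps$ with $v+\Delta$ in place of $v$. If $v+\Delta<0$, then $f(\eps)=0$ eventually. Dominated convergence in $v$, using \eqref{eq:Rsing} and $2<\nu<3$, gives (c).

In case (b), we have $\nu=3$ and $p=2$. For fixed $M$, the ranges $v\le M$ and $v\ge1/(M\eps)$ contribute $O(\eps)=o(r_k)$. In the remaining range, let $n\to\infty$ and then $M\to\infty$. Uniformly in $v$ and $t$, we obtain $w(t)/w_0\to1$, $t/w_0\to0$, $z\to0$, and
\[
w_0^{1+i}s^{(i)}(t)\to6\,i!\,(-\Delta)^ie_1,\qquad w_0^{2+i}j^{(i)}(t)\to18\,(i+1)!\,(-\Delta)^ie_1e_1^T.
\]
By Taylor's formula,
\[
v^3R_1\to6\Delta^2\xi_1-36\Delta\xi_1^2+36\xi_1^3,\qquad v^3R_2\to36(3\xi_1-\Delta)e_1e_1^T.
\]
Since $\eps\int_M^{1/(M\eps)}3v^{-1}dv\sim\frac32r_k$, this gives (b).
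\end{proof}

\subsection{Localization of the MLE}

Let $h^*=h_*e_1$. On $\cE$ we have $h^*\in\cH$, by \eqref{eq:hstar} and Lemma \ref{lem:reg}. Bounds similar to (i) and (iii) below, taken at the true parameter and without an error probability, appear in \cite[Theorem 3.5]{CPR25}. The proof of (iii) follows Wald's method, as does \cite{D15}.

\begin{lemma}\label{lem:good}
If $N$ is small enough, there are $c_0>0$ and events $\cG\subset\cE$, with $\bbP(\cE\setminus\cG)$ negligible, on which the following hold.
\begin{enumerate}
\item[(i)] For all $h'\in\cH$ and all $h$ with $\eta_0+\eps h\in N$,
\[
\widetilde L(h)\le\widetilde L(h')+W(h')^T(h-h')-c_0\|h-h'\|^2.
\]
\item[(ii)] $\|W(h^*)\|\le\frac12c_0\log^2k$.
\item[(iii)] $\sum_i\ell(\theta,Y_i)<\widetilde L(h^*)$ for all $\theta\in\Theta\setminus\theta(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j_0(z)=-\ddot l(\eta_0,T(z))$ and let $\cL$ be the function in Lemma \ref{lem:onesided}. Choose $M$ large and $\delta'>0$ small, so that the matrix
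\[
j_1(z)=\{\tfrac12j_0(z)-\delta'\Id\}1_{[1/M,M]}(z)-\cL(z)\,\Id\,1_{[1/M,M]^c}(z)
\]
satisfies $\bbE j_1(E)\ge2c_0\Id$ for some $c_0>0$. The function $l$ is smooth near the compact set $\{\eta_0\}\times T([1/M,M])$. After shrinking $N$, we apply Taylor's formula to the observations with $E_i\in[1/M,M]$ and Lemma \ref{lem:onesided} to the others. On $\cE$ this gives
\[
\widetilde L(h)-\widetilde L(h')-W(h')^T(h-h')\le-(h-h')^T\Big\{\frac1k\sum_{i=1}^kj_1(E_i)\Big\}(h-h').
\]
The matrices $j_1(E_i)$ are i.i.d., have a fixed law, and have moments of all orders. By Rosenthal's inequality, their average is at least $c_0\Id$ outside an event of negligible probability.

(ii) The pairs $(h^*,\pm e_i)$ are admissible. By \eqref{eq:laplace},
\[
\bbE[e^{\pm W_i(h^*)}1_{\cE}]=\chi_1(h^*,\pm e_i)^k\le C.
\]
Markov's inequality gives (ii).

(iii) Let $\ell_0=\bbE\ell(\theta_0,T(E))$. The summands of $\widetilde L(h^*)$ are bounded in modulus by $\cL(E_i)$, by \eqref{eq:hstar}, Lemma \ref{lem:reg} and \eqref{eq:lw}. They converge to $\ell(\theta_0,T(E_i))$ uniformly for $E_i$ in compact subsets of $(0,\infty)$. The truncation used in (i) shows that, for any fixed $\delta'>0$, we have $k^{-1}\widetilde L(h^*)\ge\ell_0-\delta'$ on $\cE$ outside a negligible event. It remains to bound $k^{-1}\sum_i\ell(\theta,Y_i)$ on $\Theta\setminus\theta(N)$ by a constant smaller than $\ell_0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, we may assume that the empirical distribution function of the $Y_i$ is within any prescribed uniform distance of $G_{\gamma_0}$.

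There is $c_1>0$ such that, for all $\gamma\in\Gamma$ and all $x$,
\[
\ell((\gamma,0,1),x)\le C-(1+2c_1)\log(1+|x|).
\]
Indeed, at $x=(z^{-\gamma}-1)/\gamma$ the left side equals $(1+\gamma)\log z-z$, while $|x|\le z$ for $z\ge1$ and $|x|\le z^{-\max(\gamma,0)}\log(1/z)$ for $z\le1$. Since $G_{\gamma_0}$ is continuous, there is $c_2>0$ such that, for every $\mu$, a proportion at least $(1+c_1)/(1+2c_1)$ of the $Y_i$ satisfy $|Y_i-\mu|\ge c_2(1+|\mu|)$. Hence
\[
\frac1k\sum_{i=1}^k\ell(\theta,Y_i)\le C+c_1\log\sigma-(1+c_1)\log\{\sigma+c_2(1+|\mu|)\}.
\]
The right side is below $\ell_0-1$ outside a compact subset of $\Theta$.

Let $\Theta_1$ be this compact set with the interior of $\theta(N)$ removed, and let $\ell_M=\max(\ell,-M)$. On $\Theta_1$, the continuous functions $\bbE\ell_M(\theta,T(E))$ decrease, as $M\to\infty$, to $\bbE\ell(\theta,T(E))<\ell_0$. By compactness, their maximum over $\Theta_1$ is smaller than $\ell_0$ for some $M$. The functions $\ell_M(\theta,\cdot)$ are unimodal and uniformly bounded, so their total variations are uniformly bounded. Their empirical means are therefore uniformly close to $\bbE\ell_M(\theta,T(E))$. Since $\ell\le\ell_M$, (iii) follows.
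\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
We work on $\cG$, which has probability $1-O(k^{-2})$. Lemma \ref{lem:good}(i) gives, on $\cH$,
\begin{equation}\label{eq:mono}
\cJ\ge2c_0\Id,\qquad\|W(h)-W(h')\|\ge2c_0\|h-h'\|.
\end{equation}
So $W$ is a diffeomorphism from $\cH$ onto its image.

Let $\|d\|\le1$. The upper semicontinuous function $\widetilde L(h)-d^Th$ attains its maximum on $\{h:\eta_0+\eps h\in N\}$. By (i), every maximizer lies within $(\|W(h^*)\|+1)/c_0$ of $h^*$. By (ii), it belongs to $\cH$, and so it solves $W(h)=d$. Thus $W(\cH)$ contains the unit ball. Taking $d=0$ and using (iii), we see that the likelihood has a unique maximizer over $\Theta$, with local parameter $\widehat h=W^{-1}(0)\in H_n$.
\end{proof}

\subsection{The density of a perturbed MLE}

Let $\zeta\sim\cN(0,k^{-4/3}\Id)$ be independent of the data, and let $K$ be its density. On the event $\cG\cap\{\zeta\in W(\cH)\}$, define $\widetilde h=W^{-1}(\zeta)$. By \eqref{eq:mono}, with probability $1-O(k^{-2})$ the vector $\widetilde h$ is defined and
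\begin{equation}\label{eq:close}
\|\widetilde h-\widehat h\|\le k^{-3/5}.
\end{equation}
A change of variables, conditionally on the data, shows that $\widetilde h$ has the sub-probability density
\begin{equation}\label{eq:KR}
p_n(h)=\bbE\big[K(W(h))\det\cJ(h)\,1_{\{h\in\cH\}}1_{\cG}\big].
\end{equation}

We evaluate it by Laplace inversion along $\xi=\xi^0(h)+i\xi'$, $\xi'\in\bbR^3$, where
\[
\xi^0(h)=\frac{h-h^*}{1+\|h-h^*\|}-c_*e_1.
\]
These pairs $(h,\xi)$ are admissible for $h\in H_n$. The choice of $c_*$ gives $\xi^0(h)^TJh\ge c\|h\|-C$, and hence
\begin{equation}\label{eq:qn}
|e^{q_n}|\le C\exp(-c\|h\|-c\|\xi'\|^2).
\end{equation}
Let $q=\lim q_n$, let $\varphi_J$ be the density of $\cN(0,J^{-1})$, and put
\begin{equation}\label{eq:psi}
\psi(h)=\frac{\det J}{(2\pi)^3}\int_{\bbR^3}e^q\,\{U_1+\tr(J^{-1}U_2)\}\,d\xi'.
\end{equation}

\begin{proposition}\label{prop:density}
We have $|\psi(h)|\le Ce^{-c\|h\|}$ and
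\[
\int_{\bbR^3}(1+\|h\|^2)\,\big|p_n(h)-\varphi_J(h-J^{-1}\widetilde B_n)-r_k\psi(h)\big|\,dh=o(r_k).
\]
\end{proposition}

\begin{proof}
The bound on $\psi$ follows from \eqref{eq:laplace} and \eqref{eq:qn}. The complement of $H_n$ thus contributes a negligible amount. All estimates below are uniform in $h\in H_n$.

\emph{Step 1: removing $\cG$.} Suppose that $\cE$ holds and $h\in\cH$. Let $\Sigma$ be the sum of $1/w(\eps)$ over the singular observations. Lemmas \ref{lem:reg} and \ref{lem:sing} give
\[
W_1(h)\ge c\eps\Sigma-k^C,\qquad\|\cJ(h)\|\le C\Sigma^2+k^C.
\]
Since $K$ is Gaussian, it follows that $K(W(h))\,|\det\cJ(h)|\le k^C$. By Lemma \ref{lem:good}, we may replace $\cG$ by $\cE$ in \eqref{eq:KR} at a negligible cost.

\emph{Step 2: factorization.} Whatever the real part of $\xi$, the Gaussian density satisfies
\[
K(W)=(2\pi)^{-3}\int_{\bbR^3}\exp\{\xi^TW+\tfrac12k^{-4/3}\xi^T\xi\}\,d\xi'.
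\]
The variable $e^{\xi^TW(h)}1_{\{h\in\cH\}}1_{\cE}$ is a product of $k$ independent copies of $f(\eps)1_{\{E\in\cZ\}}$. The matrix $\cJ(h)$ is the average of the corresponding copies of $j(\eps)$. Expand $\det\cJ(h)$ by linearity in its three rows. There are $k(k-1)(k-2)$ terms whose rows come from three different observations, and each has expectation $k^{-3}\chi_1^{k-3}\det\chi_2$. Each of the other $O(k^2)$ terms is a sum of products of minors belonging to different observations, and is bounded by \eqref{eq:minor}. Therefore
\begin{equation}\label{eq:factor}
\bbE\big[e^{\xi^TW(h)}\det\cJ(h)1_{\{h\in\cH\}}1_{\cE}\big]=\chi_1^{k-3}\{\det\chi_2+O(P^6/k)\}.
\end{equation}
The bound \eqref{eq:minor} also justifies Fubini's theorem. Up to a negligible term, $p_n(h)$ is the integral of \eqref{eq:factor} against $(2\pi)^{-3}\exp(\frac12k^{-4/3}\xi^T\xi)\,d\xi'$.

\emph{Step 3: large frequencies.} By \eqref{eq:laplace} and \eqref{eq:qn},
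\[
|\chi_1(h,\xi)|\le\chi_1(h,\xi^0)\le1+C/k.
\]
The Gaussian factor therefore makes the range $\|\xi'\|>k^{3/4}$ negligible. For $\|\xi'\|\le k^{3/4}$, we claim that
\begin{equation}\label{eq:cramer}
|\chi_1(h,\xi)|\le\chi_1(h,\xi^0)-c\min(\|\eps\xi'\|^2,1).
\end{equation}
Let $s_0(z)=\dot l(\eta_0,T(z))$. This curve is analytic, and $s_0(E)$ has nonsingular covariance. So $s_0([1,2])$ lies in no affine plane. It follows that $(z_1,z_2,z_3)\mapsto\sum_is_0(z_i)$ has nonzero Jacobian somewhere in $(1,2)^3$. Let $\pi_0$ be the law of $s_0(E)$ given $E\in[1,2]$. Its third convolution power has an absolutely continuous component. The modulus of its characteristic function is thus bounded away from $1$ outside any neighbourhood of $0$.

Let $\pi_n$ be the law of $s(\eps)$ when $z$ has density proportional to $|f(\eps)|e^{-z}$ on $[1,2]$. On this interval, $s(\eps)=s_0+O(\eps\log^2k)$ and $|f(\eps)|=1+O(\eps)$. So the characteristic functions of $\pi_n$ and $\pi_0$ differ by $o(1)$ at frequencies up to $k^{1/4}$. The laws $\pi_n$ also have uniformly bounded supports and uniformly nonsingular covariances, which controls small frequencies. Hence
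\[
|\widehat\pi_n(\eps\xi')|\le1-c\min(\|\eps\xi'\|^2,1).
\]
Bounding the rest of the integral defining $\chi_1$ by its modulus gives \eqref{eq:cramer}. Consequently, the range $\log^2k<\|\xi'\|\le k^{3/4}$ is negligible too.

\emph{Step 4: small frequencies.} For $\|\xi'\|\le\log^2k$ we have $r_kP^3\to0$. Also $1/k\le r_k^2$. By \eqref{eq:laplace}, the integrand equals
\[
\frac{\det J}{(2\pi)^3}\,e^{q_n}\big[1+r_k\{U_{1,n}+\tr(J^{-1}U_{2,n})\}+O(r_k^2P^6)\big].
\]
The first term integrates to $\varphi_J(h-J^{-1}\widetilde B_n)$, up to a negligible error. After division by $r_k$, the rest converges pointwise to the integrand of \eqref{eq:psi}. By \eqref{eq:qn}, it is bounded by $CP^6\exp(-c\|h\|-c\|\xi'\|^2)$. Dominated convergence in $(h,\xi')$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:exp} and \ref{thm:rate} and of the corollaries}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
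\emph{Evaluation of $\psi$.} Put $\bar h=h-\lambda J^{-1}\widetilde b$ and write $\psi(h)=\varphi_J(\bar h)\Pi^\circ(\bar h)$. For $d\in\bbR^3$, Gaussian inversion gives
\begin{equation}\label{eq:inv}
\frac{\det J}{(2\pi)^3}\int e^{q+d^T\xi}\,d\xi'=\varphi_J(\bar h-J^{-1}d)=\varphi_J(\bar h)\,\bbE e^{d^T(\bar h+iG)},\qquad G\sim\cN(0,J^{-1}).
\end{equation}
Differentiation in $d$ extends this identity to polynomials in $\xi$. In cases (a) and (b), therefore,
\begin{equation}\label{eq:Pio}
\Pi^\circ(\bar h)=\bbE\big[\{U_1+\tr(J^{-1}U_2)\}(h,\bar h+iG)\big].
\end{equation}

In cases (b) and (c), put $\varsigma^2=(J^{-1})_{11}$ and $x=\bar h_1/\varsigma$. The first row of $\Lambda$ is $g^T/\nu^2$. Hence $\varsigma=\omega/\nu^2$ and $\Delta=\nu\varsigma(x+x_0)$, and $x=g^Ty/\omega$ when $\bar h=\Lambda y$. After division by $\varphi_J(\bar h)$, formula \eqref{eq:inv} replaces $e^{d_1\xi_1}$ by $\phi(x-d_1\varsigma)/\phi(x)$. It replaces $\xi_1,\xi_1^2,\xi_1^3$ by $\varsigma x$, $\varsigma^2(x^2-1)$, $\varsigma^3(x^3-3x)$. In case (b) this yields
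\[
\Pi^\circ=27\varsigma^3(3x_0^2x-x^3),\qquad\text{with }3\varsigma=\omega/3.
\]
In case (c), the bound \eqref{eq:Rsing} allows us to exchange the integrals in $\xi'$ and $v$. Substitute $v=\nu\varsigma u$ and write $\bar u=u+x+x_0$. We obtain
\begin{multline*}
\phi(x)\Pi^\circ=(\nu\varsigma)^\nu\int_0^\infty\Big\{1_{\{\bar u>0\}}\Big(1+\frac p{\bar u^2}\Big)\phi\Big(x-\frac p{\bar u}\Big)-\Big(1+\frac p{u^2}\Big)\phi(x)\\
+\Big(\frac pu-\frac{p(x+x_0)}{u^2}\Big)\phi'(x)-\frac{p^2}{2u^2}\phi''(x)\Big\}\nu u^{\nu-1}du.
\end{multline*}
The expression in braces is the derivative in $x$ of the one in \eqref{eq:Psi}. Both are continuous and are $O(\min(u^{-2},u^{-3}))$, locally uniformly in $x$. Hence $\phi(x)\Pi^\circ=(\omega/\nu)^\nu\Psi'(x)$, and this function is continuous.

\emph{Return to $\theta$.} Let $\Xi_n(h)=\sqrt k\{\theta(\eta_0+\eps h)-\theta_0\}$, so that $Z_n=\Xi_n(\widehat h)$ on $\cG$. Put $\widetilde Z_n=\Xi_n(\widetilde h)$. By \eqref{eq:map},
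\[
\Xi_n^{-1}(y)=\Lambda y+\eps Q(y)+O(\eps^2\|y\|^3),
\]
with Jacobian $|\det\Lambda|\{1+\eps\operatorname{div}(\Lambda^{-1}Q)(y)+O(\eps^2\|y\|^2)\}$. Apply this change of variables on $H_n$ in Proposition \ref{prop:density}, expand the Gaussian term to first order in $\eps$, and use $B_n\to\lambda b$. The sub-probability density $\widetilde p_n$ of $\widetilde Z_n-I^{-1}B_n$ then satisfies
\begin{equation}\label{eq:L1}
\int(1+\|y\|^2)\,\big|\widetilde p_n(y)-\{1+r_k\Pi(y)\}\varphi(y)\big|\,dy=o(r_k).
\end{equation}
In cases (b) and (c), we have $\eps=o(r_k)$, so $\Pi(y)=\Pi^\circ(\Lambda y)$. This is the stated function. In case (a), we have $\eps=r_k$, and with $y'=y+\lambda I^{-1}b$,
\begin{equation}\label{eq:Pia}
\Pi(y)=\Pi^\circ(\Lambda y)+\operatorname{div}(\Lambda^{-1}Q)(y')-(\Lambda y)^TJQ(y').
\end{equation}
This polynomial has degree at most three, and exactly three by Lemma \ref{lem:notquad}.

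\emph{Removing the perturbation.} By \eqref{eq:close}, we have $\|Z_n-\widetilde Z_n\|\le Ck^{-3/5}$ with probability $1-O(k^{-2})$. For a convex set $S$, let $S_n$ be the set of points within $Ck^{-3/5}$ of its boundary. The Gaussian measure of $S_n$ is $O(k^{-3/5})$, uniformly in $S$ \cite[Section 3]{BR76}. By absolute continuity, $\int_{S_n}|\Pi|\varphi\to0$ uniformly in $S$. Hence $\int_{S_n}\widetilde p_n=o(r_k)$, and \eqref{eq:exp} follows from \eqref{eq:L1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Part (a) follows from \eqref{eq:exp}.

Suppose that (b) fails. Along a subsequence, there are Gaussian laws $\mathcal Q_n$ such that $\dist(Z_n-I^{-1}B_n,\mathcal Q_n)=o(r_k)$. By (a), applied to half-spaces, the mean and covariance of $\mathcal Q_n$ are within $O(r_k)$ of $0$ and $I^{-1}$. Pass to a further subsequence along which these differences, divided by $r_k$, converge. The density of $\mathcal Q_n$ is then $(1+r_k\Pi_2)\varphi+o(r_k)$ in $L^1$, where $\Pi_2$ is a polynomial of degree at most two. By \eqref{eq:exp}, $\int_S(\Pi-\Pi_2)\varphi=0$ for all convex $S$. So $\Pi=\Pi_2$, which contradicts Lemma \ref{lem:notquad}.

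Suppose that (c) fails, and let $G\sim\cN(0,I^{-1})$. The same argument shows that $\bbE[\Pi(G)\mid G_1]$ is a polynomial of degree at most two in $G_1$. Let $X=g^TG/\omega$, let $X'$ be $G_1$ standardized, and let $\varrho$ be their correlation. Since $\Pi(G)$ is a function of $X$,
\[
e^{t^2/2}\,\bbE[e^{itX'}\Pi(G)]=e^{\varrho^2t^2/2}\,\bbE[e^{i\varrho tX}\Pi(G)].
\]
The left side is a polynomial in $t$ of degree at most two, and $\varrho\ne0$ by Lemma \ref{lem:corr}. By uniqueness of Fourier transforms, $\Pi(G)$ is a polynomial in $X$ of degree at most two. This again contradicts Lemma \ref{lem:notquad}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limit}]
The distance between $\cN(I^{-1}B_n,I^{-1})$ and the law \eqref{eq:DF} is of exact order $\|B_n-\lambda b\|$. Theorem \ref{thm:rate}(a) therefore gives the upper bound, and also the lower bound $c\|B_n-\lambda b\|-Cr_k$. Theorem \ref{thm:rate}(b) gives the lower bound $cr_k$. Together these prove the first claim. The second follows from \eqref{eq:Bn} and from $b\ne0$. Indeed, $H>0$ except at $1$, so
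\[
\widetilde b_3=\int_0^\infty z^{1+\gamma_0}H(1/z)e^{-z}dz>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mse}]
Since $\Gamma$ is bounded, an event of probability $O(k^{-2})$ contributes $O(1/k)$ to $k\,\bbE(\widehat\gamma_n-\gamma_0)^2$. Outside such an event, the squared first coordinates of $Z_n$ and $\widetilde Z_n$ differ by at most $Ck^{-3/5}\log^2k=o(r_k)$. The result follows from \eqref{eq:L1} and the exponential decay of $\Pi\varphi$.
\end{proof}

\appendix

\section{Properties of the correction term and of the information matrix}

\begin{lemma}\label{lem:notquad}
The function $\Pi$ is not a polynomial of degree at most two.
\end{lemma}

\begin{proof}
This is clear for $\gamma_0=-1/3$.

Let $\gamma_0>-1/3$ and consider the line $y=t(0,1,\gamma_0)^T$. On it,
\[
\eta(\theta_0+y)=\big(\gamma_0,\,1,\,\gamma_0^{-1}\log(1+\gamma_0t)\big),
\]
so $\Lambda y=te_3$ and $Q(y)=-\frac12\gamma_0t^2e_3$. By \eqref{eq:Pio}, the cubic part of $\Pi^\circ$ is $U_1(h,h)$ computed with $\lambda=0$. The first three derivatives of $l$ in $\beta$ at $(\eta_0,T(E))$ are $1-E$, $-E$ and $-E$. Hence $J_{33}=1$ and
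\[
U_1(e_3,e_3)=\bbE\big[-\tfrac12E-E(1-E)+\tfrac16(1-E)^3\big]=\tfrac16.
\]
By \eqref{eq:Pia}, the coefficient of $t^3$ in $\Pi(y)$ is $(1+3\gamma_0)/6$, which is positive.

Let $\gamma_0<-1/3$, so that $1<p<2$. We determine the behaviour of $\Psi(x)$ as $x\to\pm\infty$. Substitute $u=|x|v$ in \eqref{eq:Psi} and use
\[
\frac{|x|}{\phi(x)}\Big\{\Phi\Big(x-\frac t{|x|}\Big)-\Phi(x)\Big\}=-\int_0^te^{\pm s-s^2/(2x^2)}ds,\qquad t=\frac p{(v\pm1+x_0/|x|)_+}.
\]
This expression is bounded for large $|x|$: for the upper sign $t$ is bounded, and for the lower sign the integral is at most $1$. Thus the braces in \eqref{eq:Psi}, multiplied by $|x|/\phi(x)$, are $O(v^{-2})$ for $v\le4$. By Taylor's formula in $1/v$, they are $O(v^{-3})$ for $v\ge4$. Dominated convergence gives $\Psi(x)/\{|x|^p\phi(x)\}\to\nu K_\pm$, where
\begin{align*}
K_+&=-\int_0^\infty\Big\{e^{p/(1+v)}-1-\frac pv+\frac p{v^2}-\frac{p^2}{2v^2}\Big\}v^p\,dv,\\
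K_-&=\int_0^\infty\Big\{e^{-p/(v-1)}1_{\{v>1\}}-1+\frac pv+\frac p{v^2}-\frac{p^2}{2v^2}\Big\}v^p\,dv.
\end{align*}
In particular, $\Psi(\pm\infty)=0$. If $\Psi'/\phi$ were a polynomial of degree at most two, then $\Psi/\phi$ would be affine. Since $p>1$, this would force $K_+=K_-=0$. We show that one of the two is nonzero.

Suppose that $p\le\sqrt2$. Beta integrals give
\begin{gather*}
\mathsf B:=\int_0^\infty\Big\{\frac1{1+v}-\frac1v+\frac1{v^2}\Big\}v^pdv=\int_0^\infty\frac{v^{p-2}}{1+v}dv>0,\\
\int_0^\infty\Big\{\frac1{(1+v)^2}-\frac1{v^2}\Big\}v^pdv=-p\,\mathsf B.
\end{gather*}
Since $e^t>1+t+t^2/2$ for $t>0$, we obtain $-K_+>p\,\mathsf B(1-p^2/2)\ge0$.

Suppose that $p>\sqrt2$. Let $\mathsf f(t)=e^{-pt/(1-t)}$ for $0\le t<1$, and $\mathsf f(t)=0$ for $t\ge1$. The braces in $K_-$ contain the remainder of the second order Taylor polynomial of $\mathsf f$ at $0$, evaluated at $t=1/v$. With $d=p/(1-t)$,
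\[
\mathsf f''=p^{-2}d^3(d-2)\,\mathsf f,\qquad\mathsf f'''=-p^{-3}d^4(d^2-6d+6)\,\mathsf f.
\]
Thus $\mathsf f''(0)<0$. The function $\mathsf f''$ increases while $d\le2$, because $d^2-6d+6<0$ on $[\sqrt2,2]$. It is nonnegative afterwards. So $\mathsf f''(t)>\mathsf f''(0)$ for all $t>0$. The remainder is therefore positive, and $K_->0$.
\end{proof}

\begin{lemma}\label{lem:corr}
If $-1/2<\gamma_0<0$, then $e_1^TI^{-1}g\ne0$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:l} gives $\dot l(\eta_0,T(z))=\mathsf v'(z)-\mathsf v(z)$, where
\[
\mathsf v(z)=z\Big(\frac{z^{\gamma_0}-1-\gamma_0\log z}{\gamma_0^2},\ \log z,\ 1\Big)^T.
\]
The matrix $\mathsf v\mathsf v^Te^{-z}$ vanishes at $0$ and at $\infty$. Integration by parts thus gives $J=\bbE[\mathsf v'(E)\mathsf v'(E)^T]$.

Let $d=J^{-1}e_1$, so that $d_1>0$. By \eqref{eq:map}, $e_1^TI^{-1}g=\nu^2(d_1-\gamma_0d_2)$. If this vanishes, then
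\[
d^T\mathsf v'(z)=d_1(1+\gamma_0)\gamma_0^{-2}z^{\gamma_0}+\text{constant}.
\]
But $Jd=e_1$ says that $d^T\mathsf v'(E)$ is orthogonal to $1$ and to $1+\log E$. Then $E^{\gamma_0}$ and $\log E$ would be uncorrelated. This is impossible, since both are strictly monotone functions of $E$.
\end{proof}

\section{Bounds for the likelihood and its derivatives}

Related bounds are given in \cite[Appendix B]{DF19}. They lose an arbitrarily small power at the endpoint, whereas exact rates require the exact singularity.

\begin{lemma}\label{lem:reg}
Let $z\in\cZ$ be regular, let $\|\eta-\eta_0\|\le\eps\log^2k$, and let $x$ lie between $T(z)$ and $T_m(z)$. Then $w>0$ and
\[
|u|+|x/w|+e^{\beta-\alpha u}\le\cL(z),\qquad|D_n(z)|\le w\,z^{-\delta}\cL(z).
\]
Every partial derivative of $l$ of total order at most four, and of order $i$ in $x$, is bounded by $w^{-i}\cL(z)$. This includes $l$ itself.
\end{lemma}

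\begin{proof}
For $t$ between $0$ and $x$, we have $|t/(1+\tau t)|\le|x/w|$. Hence $|\partial_\tau^ru|\le r!\,|u|\,|x/w|^r$. For $i\ge1$, the derivative $\partial_x^iu$ is a constant multiple of $\tau^{i-1}w^{-i}$, so $|\partial_\tau^r\partial_x^iu|\le Cw^{-i}(1+|x/w|)^r$. By \eqref{eq:l}, for any $\eta\in N$ with $w>0$, the derivatives in the statement are bounded by
\begin{equation}\label{eq:general}
Cw^{-i}(1+e^{\beta-\alpha u})(1+|u|+|x/w|)^C.
\end{equation}
Under the hypotheses of the lemma, \eqref{eq:Dn} and $z^{-\delta}\le k^{3/20}$ give
\[
w=z^{-\gamma_0}\{1+O(k^{-1/4})\},\qquad u=-\log z+O(k^{-1/4}).
\]
For the second estimate, use $u=\tau^{-1}\log w$ if $\gamma_0\ne0$, and $u=x+O(|\tau|x^2)$ if $\gamma_0=0$. It follows that $e^{\beta-\alpha u}\le2z$. The bounds on $x/w$ and $D_n/w$ follow from \eqref{eq:Dn}, and the last claim from \eqref{eq:general}.
\end{proof}

\begin{lemma}\label{lem:sing}
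Let $\gamma_0<0$, $\eta\in N$, $x\ge0$ and $w>0$, so that $w\le1$. Put $p(\eta)=-\alpha/\tau-1>1$, which equals $p$ at $\eta_0$. As functions of $(\eta,w)$,
\[
\dot l=\frac{p(\eta)}{|\tau|\,w}\,e_1+\widetilde s(\eta,w),\qquad-\ddot l=\frac{p(\eta)}{\tau^2w^2}\,e_1e_1^T+\widetilde j(\eta,w).
\]
The partial derivatives of $\widetilde s$ and $\widetilde j$ of total order at most three, and of order $i\ge0$ in $w$, are $O(w^{-i-1/2})$ and $O(w^{-i-1})$ respectively. Moreover, all minors of $\ddot l$ are $O(w^{-2})$, and $\ddot l\le C\,\Id$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:lw}
l=\log\alpha+\beta+p(\eta)\log w-e^\beta w^{p(\eta)+1},\qquad\partial_\tau w=x=\frac{1-w}{|\tau|}.
\end{equation}
Differentiation gives the stated leading terms. The entries of $\widetilde s$ are linear combinations, with coefficients smooth in $\eta$, of $1$, $\log w$ and terms $w^{p(\eta)+r}(\log w)^{r'}$ with integers $r,r'\ge0$. For $\widetilde j$, one must also allow $r=-1$ and the term $1/w$. This gives the derivative bounds.

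Since $p(\eta)$ is affine in $(\alpha,\beta)$, the $(\alpha,\beta)$ block of $\ddot l$ is bounded. The other off-diagonal entries are $O(1/w)$, so every minor is $O(w^{-2})$. Finally,
\[
d^T\ddot l\,d\le-c\,d_1^2/w^2+C|d_1|\,\|d\|/w+C\|d\|^2\le C\|d\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $z\in\cZ$ and $x=T_m(z)$. Suppose that $\|\eta'-\eta_0\|\le\eps\log^2k$ and $l(\eta',x)>-\infty$. Then, for all $\eta\in N$,
\[
l(\eta,x)-l(\eta',x)-\dot l(\eta',x)^T(\eta-\eta')\le\cL(z)\|\eta-\eta'\|^2.
\]
\end{lemma}

\begin{proof}
We may assume that $l(\eta,x)>-\infty$. Then $w>0$ on the segment from $\eta'$ to $\eta$. For singular $z$, the claim follows from $\ddot l\le C\,\Id$.

For regular $z$, let $M=1+|u|+|x/w|$, evaluated at $\eta'$, so that $M\le\cL(z)$. Suppose that $\|\eta-\eta'\|\le1/(2M^2)$. Along the segment, $1+\tau t$ changes by a factor within $1\pm1/(2M)$, for every $t$ between $0$ and $x$. So $u$, $x/w$ and $\beta-\alpha u$ change by $O(1)$. By \eqref{eq:general}, $\|\ddot l\|\le\cL(z)$ on the segment, and Taylor's formula applies.

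Otherwise, $1\le4M^4\|\eta-\eta'\|^2$. The left side of the claim is at most $\cL(z)$, by Lemma \ref{lem:reg} and the bound $l(\eta,x)\le C$. Multiplying these two inequalities completes the proof.
\end{proof}

\end{document}
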